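\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\aabs}[1]{\left\| #1 \right\|}
\newcommand{\dzi}[1]{\left\langle #1 \right\rangle}
\newcommand{\voc}[1]{\mathbf{V}[#1]}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{On the vocabulary bound for grammar-based codes:\\
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
  D\k{e}bowski constructed universal grammar-based codes and bounded
  their excess length in terms of the vocabulary size and the longest
  repeat. We give short, self-contained proofs of both parts.
  Universality follows from a single block parsing, and the bound
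  from a single splitting of an arbitrary grammar. The bound is false
  in its published generality. We prove it, with the original
  constant, for flat and block interleaved grammars under every local
  encoder. For unrestricted grammars we prove it under the
  Yang-Kieffer length and, for all sufficiently long strings, under
  the encoders of the universality theorem. Counterexamples account
  for the restrictions.
\end{abstract}

\section{Introduction}

A grammar-based code describes a string by a context-free grammar that
generates nothing else \cite{KY}. The number of nonterminals, called
the vocabulary size, indicates how many reusable phrases the code has
found. Another measure of discovered structure is the excess length
$$I^C(u:v):=\abs{C(u)}+\abs{C(v)}-\abs{C(uv)},$$
which is what code $C$ saves by compressing $u$ and $v$ together.

The main result of D\k{e}bowski \cite{D07} links these two quantities.
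Suppose that grammars are encoded symbol by symbol and that $C(w)$
encodes a cheapest grammar $\Gamma(w)$ for $w$ in a suitable class.
Theorem 1 of \cite{D07} asserts that $C$ is universal. Theorem 2
there, with its Remark 1, asserts that
\begin{align}
\label{Main}
I^C(u:v)\le W_0\voc{\Gamma(uv)}(1+\mathbf{L}(uv)),
\end{align}
where $\voc{\cdot}$ is the vocabulary size, $\mathbf{L}(w)$ is the
greatest length of a string occurring twice in $w$ without overlap,
and $W_0$ is a constant of the encoder.

The earlier proofs known to us run as follows.
\begin{enumerate}
\item[(i)] In \cite{D07} and in the journal version \cite{D11},
  universality is deduced from estimates of Neuhoff and Shields
  \cite{NS} for blocks of growing length. The journal version assumes
  a positive entropy rate. The simplest proof, in \cite{D22}, uses the
  fact that the $r$-th largest probability is at most $1/r$. It
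  enlarges the class of block grammars to allow shifted parsings,
  averages over the shifts, and applies a separate universality
  criterion for overlapping blocks.
\item[(ii)] Bound (\ref{Main}) is obtained in \cite{D07} by cutting
  the start rule, as in \cite{D06}, duplicating the other rules, and
  comparing them with their expansions. This needs every secondary
  nonterminal of a minimal grammar to expand to at most
  $\mathbf{L}(uv)$ letters. That property holds for the Yang-Kieffer
  length \cite[Theorem 4]{D11}, but \cite{D07} uses it for all
  encoders without proof. The variant in \cite[Theorem 5]{D22} treats
  block grammars, with the block length in place of $\mathbf{L}(uv)$.
\end{enumerate}

This note removes a layer from each argument. In (i), we rank the
blocks by a Markov approximation of the source. One parsing is then
enough, so the shifts, the larger class, and the criterion disappear.
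In (ii), we cut every long rule in the way that the start rule is cut.
This works for any grammar, so the property of minimal grammars is no
longer needed. Bound (\ref{Main}) then results from charging each rule
for one delimiter and one repeat.

That property is in fact false, and so is (\ref{Main}) in the
generality printed in \cite{D07}, even for a universal code that
minimizes over all grammars. Our Theorem \ref{theoMain} is therefore a
corrected statement. It keeps the constant of (\ref{Main}), covers
every case in which the property holds, and also covers cases in which
it fails. In particular, the central claim of \cite{D07} stands: there
are universal codes that satisfy (\ref{Main}) for all $u$ and $v$.

Section \ref{secCoding} fixes the notation and proves universality.
Section \ref{secBounds} contains the vocabulary bound
(\ref{ssecUpper}), the other inequalities of \cite[Theorem 2]{D07}
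(\ref{ssecOther}), and the counterexamples (\ref{ssecCounter}).
Section \ref{secConclusion} concludes.

\section{Minimal grammar-based codes}
\label{secCoding}

The setting is that of \cite{D07}. Let $\mathbb{X}=\{0,1,...,D-1\}$
with $D\ge 2$. Logarithms and entropies are taken to base $D$. A
\emph{grammar} is a list $G=(\alpha_1,...,\alpha_V)$ of rules
$A_i\to\alpha_i$, where
$$\alpha_i\in(\mathbb{X}\cup\{A_{i+1},...,A_V\})^+.$$
We put $\voc{G}:=V$. Each nonterminal $A_i$ derives one string
$\dzi{A_i}\in\mathbb{X}^+$, its \emph{expansion}, and $G$ is a grammar
\emph{for} $\dzi{A_1}$. Nonterminals $A_2,...,A_V$ are called
\emph{secondary}. They need not be used in the derivation.

\subsection{Local encoders and their lengths}

\begin{definition}
  Let $B_\text{S}:\{0,1,2,...\}\to\mathbb{X}^*$ be any function. The
  \emph{local encoder} $B$ first writes the rules of a grammar as
  numbers. A letter $x$ is written as $x$, and an occurrence of $A_j$
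  in $\alpha_i$ as $D+1+j-i$. Each rule is followed by a delimiter,
  which is $D+1$ for the last rule and $D$ for the others. Then $B$
  applies $B_\text{S}$ to each number.
\end{definition}

We call $c(n):=|B_\text{S}(n)|$ the \emph{cost} of the symbol written
as $n$. Thus $\aabs{G}:=|B(G)|$ is the total cost of $G$. Put
$$W_m:=\max_{0\le n\le D+2+m}c(n).$$
A letter or a delimiter costs at most $W_0$, and any symbol of $G$
costs at most $W_{\voc{G}}$. The \emph{Yang-Kieffer length} is the
case in which delimiters cost $0$ and all other symbols cost $1$.

\begin{definition}
  Let class $\mathcal{J}$ contain a grammar for each
  $w\in\mathbb{X}^+$. Code $C=B(\Gamma(\cdot))$ is
  \emph{$(B,\mathcal{J})$-minimal} if $\Gamma(w)$ is always a cheapest
  grammar for $w$ in $\mathcal{J}$. Two classes are \emph{equivalent}
  if they give the same least cost for every $w$.
\end{definition}

\subsection{Classes of grammars}

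The class of all grammars is $\mathcal{G}$. The class $\mathcal{F}$ of
\emph{flat} grammars allows only letters in the secondary rules. The
class $\mathcal{D}_k\subset\mathcal{F}$ of \emph{$k$-block
  interleaved} grammars requires these rules to have length $k$. A
\emph{block} grammar is a member of some $\mathcal{D}_k$ whose start
rule is a string of nonterminals, including all secondary ones,
followed by fewer than $k$ letters. We write $\mathcal{B}$ for the
block grammars and put $\mathcal{D}:=\bigcup_k\mathcal{D}_k$, so that
$\mathcal{B}\subset\mathcal{D}\subset\mathcal{F}\subset\mathcal{G}$.

The class $\mathcal{I}$ of \emph{irreducible} grammars \cite{KY} is
given by three conditions: (a) the expansions are distinct and each
rule has at least two symbols, (b) each secondary nonterminal is
written at least twice in the rules, (c) no pair of adjacent symbols
has two nonoverlapping occurrences in the rules. Imposing (c) on
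$\alpha_1$ alone gives the class $\mathcal{P}$ of \emph{partially
  irreducible} grammars. We add the grammars $(x)$, $x\in\mathbb{X}$,
to both classes so that they cover all strings.

\subsection{Universality}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over $\mathbb{X}$
and write $X_{m:n}:=(X_m,...,X_n)$. The entropy rate is
$$h=\lim_{n} H(X_{1:n})/n=\lim_{m} H(X_{m+1}|X_{1:m}).$$

\begin{theorem}
\label{theoUni}
Let $B_\text{S}$ be a prefix-free injection with
\begin{align}
\label{Growth}
\limsup_{n\to\infty}c(n)/\log n\le 1,
\end{align}
and let $C$ be $(B,\mathcal{J})$-minimal, where
$\mathcal{J}\supset\mathcal{B}$. Then
$\lim_n\mathbf{E}\abs{C(X_{1:n})}/n=h$ for every stationary process.
If the process is ergodic then also
$\limsup_n\abs{C(X_{1:n})}/n\le h$ almost surely.
\end{theorem}

\begin{proof}
  Fix $\epsilon>0$. By (\ref{Growth}), there is an $a\ge 0$ such that
  $c(D+1+r)\le a+(1+\epsilon)\log r$ for all $r\ge 1$. Fix also
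  $k>m\ge 1$, let $p$ be a version of the conditional distribution of
  $X_{m+1}$ given $X_{1:m}$, and define a distribution on
  $\mathbb{X}^k$ by
  $$q(z):=D^{-m}\prod_{i=m+1}^{k}p(z_i|z_{i-m:i-1}).$$

  Parse $X_{1:n}$ into $k$-blocks and a shorter remainder. Form the
  block grammar that lists the distinct blocks in order of
  nonincreasing $q$. The $r$-th listed block $z$ satisfies
  $rq(z)\le 1$, so each reference to it costs at most
  $a-(1+\epsilon)\log q(z)$. All other symbols cost at most
  $K:=W_0(k+1)(D^k+1)$ in total. Since the variables
  $Y_i:=-\log p(X_i|X_{i-m:i-1})$ are nonnegative, we obtain
  $$\frac{\abs{C(X_{1:n})}}{n}\le\frac{K}{n}
  +\frac{a+(1+\epsilon)m}{k}+\frac{1+\epsilon}{n}\sum_{i=1}^nY_i.$$
  The average of the $Y_i$ has expectation $H(X_{m+1}|X_{1:m})$. For
  an ergodic process it tends to this value almost surely, by
  Birkhoff's theorem. Letting $n\to\infty$, $k\to\infty$,
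  $m\to\infty$, and $\epsilon\to 0$, in this order, gives both upper
  bounds. Finally, the number $D+1$ appears only at the end of a
  grammar, so $C$ is prefix-free and
  $\mathbf{E}\abs{C(X_{1:n})}\ge H(X_{1:n})$.
\end{proof}

\emph{Remark:} The inequality $rq(z)\le 1$ is classical, cf.\
\cite{Elias}, and its use for these codes comes from \cite{D22}.
Comparison with a Markov approximation is familiar from the analysis
of the Lempel-Ziv code \cite{CT}. The almost sure claim is printed in
\cite{D07} without ergodicity, which is added in \cite{D11}. It fails
for the even mixture of a constant process and the uniform memoryless
one.

\section{Vocabulary size and excess length}
\label{secBounds}

Throughout this section, $u,v\in\mathbb{X}^+$, $w=uv$, and
$L=\mathbf{L}(w)$. The encoder is an arbitrary local one unless stated
otherwise.

\subsection{The upper bound}
\label{ssecUpper}

Let $G=(\alpha_1,...,\alpha_V)$ be any grammar for $w$. Each node of
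its derivation tree covers an interval of $w$. We say that the node
\emph{crosses} if this interval meets both $u$ and $v$. A nonterminal
is \emph{long} if its expansion has more than $L$ letters, and
\emph{short} otherwise. In particular, $A_1$ is long. Indices increase
along every branch, so two nodes with the same label cover disjoint
intervals. Hence \emph{a long nonterminal labels at most one node}.

Define $G'=(\alpha'_1,...,\alpha'_V)$ and
$G''=(\alpha''_1,...,\alpha''_V)$ rule by rule.
\begin{enumerate}
\item[(S1)] If $A_i$ is short, put $\alpha'_i:=\alpha_i$ and
  $\alpha''_i:=\dzi{A_i}$.
\item[(S2)] If $A_i$ is long and labels a node, then the symbols of
  $\alpha_i$ are the children of that node, and at most one of them
  crosses. If the crossing child is short, replace it by its
  expansion. Now let $\alpha'_i$ consist of the symbols that meet $u$,
  and $\alpha''_i$ of those that meet $v$.
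\item[(S3)] If $A_i$ is long and labels no node, put
  $\alpha'_i:=\alpha_i$ and leave $\alpha''_i$ empty.
\end{enumerate}
Finally, \emph{pad} each empty rule with the letter $0$.

Cutting a derivation tree along a branch is a standard device, cf.\
\cite{Rytter,Charikar}. What matters here is that every rule keeps its
index, so no symbol changes its cost.

\begin{lemma}
\label{lemSplit}
Let $L\ge 1$ and $T\ge W_0L$. Suppose that each occurrence of a long
nonterminal in the rules of $G$ costs at most $T$. Then $G'$ is a
grammar for $u$, $G''$ is a grammar for $v$, and
$$\aabs{G'}+\aabs{G''}\le\aabs{G}+V(W_0+T).$$
\end{lemma}

\begin{proof}
  The rule of a short nonterminal contains no long one, so short
  nonterminals keep their expansions. By downward induction on $i$, a
  long $A_i$ whose node meets $u$ expands in $G'$ to the part of $u$
  covered by that node. The same holds for $v$ and $G''$. Taking $i=1$
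  gives the first two claims.

  Together, $\alpha'_i$ and $\alpha''_i$ use the symbols of $\alpha_i$
  at most once each, plus at most one extra item. This item is the
  expansion of a short nonterminal, a second copy of a crossing long
  nonterminal, or a padding letter. (A rule with a crossing child
  needs no padding.) In each case it costs at most $T$. The second
  delimiter costs at most $W_0$. Now sum over $i$.
\end{proof}

To cover the abstract classes of \cite{D07} too, we recall their
closure conditions. The \emph{flattening} $\mathbb{F}G$ replaces each
secondary rule by its expansion. The \emph{croppings} $\mathbb{L}G$
and $\mathbb{R}G$ keep the secondary rules. Their start rules are the
two pieces obtained by expanding the crossing symbol of $\alpha_1$, if
there is one, and cutting between $u$ and $v$. We call $\mathcal{J}$
\emph{stable} under an operation if the operation maps $\mathcal{J}$
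into a class equivalent to $\mathcal{J}$. The resulting grammar is
then no cheaper than the minimal one for the same string.

\begin{theorem}
\label{theoMain}
Let $C=B(\Gamma(\cdot))$ be $(B,\mathcal{J})$-minimal, $G=\Gamma(w)$,
and $V=\voc{G}$. Inequality (\ref{Main}), that is,
$$I^C(u:v)\le W_0V(1+L),$$
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\mathcal{J}$ is $\mathcal{F}$, $\mathcal{D}$, or
  $\mathcal{D}_k$;
\item[(ii)] $\mathcal{J}$ is equivalent to $\mathcal{G}$ and
  $W_V\le W_0\max\{L,1\}$;
\item[(iii)] $\mathcal{J}$ is stable under croppings and flattening,
  and $G$ has no long secondary nonterminal.
\end{enumerate}
If $\mathcal{J}$ is equivalent to $\mathcal{G}$ but the condition in
(ii) fails, then $I^C(u:v)\le V(W_0+W_V)$.
\end{theorem}

\begin{proof}
  Consider first the classes in (i) and (ii). If no nonterminal labels
  two nodes, then every letter of $w$ is written separately in $G$.
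  Hence $\aabs{G}\ge\aabs{(w)}$ and
  \begin{align}
  \label{Trivial}
  I^C(u:v)\le\aabs{(u)}+\aabs{(v)}-\aabs{(w)}\le W_0.
  \end{align}
  So assume that some nonterminal labels two nodes. Then $L\ge 1$ and
  Lemma \ref{lemSplit} is available.

  (i) Let $\mathcal{J}=\mathcal{F}$. A long $A_j$ occurs at most once
  in $\alpha_1$. Replacing this occurrence by $\alpha_j$, and rule $j$
  by the letter $0$, trades the occurrence for one letter. By
  minimality, the occurrence costs at most $W_0$. As $G'$ and $G''$
  are flat, the lemma with $T=W_0L$ gives (\ref{Main}). For the other
  classes, $G\in\mathcal{D}_k$ with $k\le L$ by our assumption. Thus
  no secondary nonterminal is long, $G',G''\in\mathcal{D}_k$, and the
  same $T$ works.

  (ii) Apply the lemma with $T=\max\{W_0L,W_V\}$. This also proves the
  last claim of the theorem.

  (iii) If $L=0$ then $G=(w)$, its croppings are $(u)$ and $(v)$, and
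  (\ref{Trivial}) holds. Otherwise take $T=W_0L$. We have
  $G'=\mathbb{L}G$ and $G''=\mathbb{F}\mathbb{R}G$, whereas
  $$\aabs{G''}-\aabs{\mathbb{R}G}=\aabs{\mathbb{F}G}-\aabs{G}\ge 0.$$
  So $\abs{C(u)}\le\aabs{G'}$ and $\abs{C(v)}\le\aabs{G''}$, and the
  lemma applies.
\end{proof}

\begin{corollary}
\label{corMain}
Let $B_\text{S}$ be as in Theorem \ref{theoUni}. The minimal codes for
$\mathcal{F}$ and $\mathcal{D}$ are universal and satisfy (\ref{Main})
for all $u,v$. The minimal codes for $\mathcal{G}$ are universal and
satisfy (\ref{Main}) whenever $\abs{uv}\ge n_0$, where $n_0$ depends
only on the encoder.
\end{corollary}

\begin{proof}
  It remains to check the condition in (ii) for large $n=\abs{w}$.
  Codewords are nonempty, so $V\le\aabs{G}\le W_0(n+1)$, and
  (\ref{Growth}) gives $W_V\le(1+o(1))\log n$. Disjoint blocks of
  length $L+1$ in $w$ are distinct, so $n<(L+1)(D^{L+1}+1)$ and
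  $L\ge(1-o(1))\log n$. Both estimates are uniform in $w$. Finally,
  $W_0\ge 2$, since $D+3$ distinct codewords cannot all be single
  letters.
\end{proof}

\emph{Remark:} For the Yang-Kieffer length, $W_V=W_0=1$. Case (ii)
then gives (\ref{Main}) for all $u,v$ and
$\mathcal{J}=\mathcal{G},\mathcal{P},\mathcal{I}$, because these
classes are equivalent by the usual reductions \cite{KY}. Indeed,
among the shortest grammars for a string of at least two letters, take
one with the most rules. It would be shortened by eliminating any
secondary nonterminal that is written at most once, has a one-symbol
rule, or shares its expansion with a later one. This gives (b) and
then (a). Naming a repeated pair would add a rule at no cost, which
gives (c).

\subsection{The accompanying inequalities}
\label{ssecOther}

Theorem 2 of \cite{D07} lists four further inequalities. We have not
used them, and we record their correct form for completeness. The
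\emph{joining} of $G_1$ and $G_2$ has the start rule
$A_2A_{\voc{G_1}+2}$, followed by the rules of $G_1$ and then of
$G_2$, renumbered consecutively.

\begin{theorem}
\label{theoOther}
Keep the notation of Theorem \ref{theoMain}, and let $S$ be $\aabs{G}$
less the cost of the symbols of $\alpha_1$.
\begin{enumerate}
\item[(i)] If $\mathcal{J}$ is stable under joining then
  $$I^C(u:v)\ge-3W_0-W_{\voc{\Gamma(u)}}.$$
\item[(ii)] If $\mathcal{J}$ is stable under croppings and $G$ has no
  long secondary nonterminal then
  \begin{align}
  \label{OneSide}
  \abs{C(u)},\abs{C(v)}&\le\abs{C(w)}+W_0L,\\
  \label{Secondary}
  I^C(u:v)&\le S+W_0L.
  \end{align}
\item[(iii)] If $\mathcal{J}$ is stable under flattening and $G$ has
  no long secondary nonterminal then
  \begin{align}
  \label{Flat}
  S+W_0L\le W_0V(1+L).
  \end{align}
\end{enumerate}
Moreover, (\ref{OneSide}) holds unconditionally for $\mathcal{F}$,
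$\mathcal{D}$, $\mathcal{D}_k$, and the classes equivalent to
$\mathcal{G}$.
\end{theorem}

\begin{proof}
  Parts (i)--(iii) are argued as in \cite{D07}.

  (i) Joining $\Gamma(u)$ and $\Gamma(v)$ preserves the costs of their
  letters and nonterminals. The new symbols are $D+2$,
  $D+2+\voc{\Gamma(u)}$, and two delimiters $D$.

  (ii) The two cropped start rules together cost at most $W_0L$ more
  than $\alpha_1$. The rest of each cropping costs $S$.

  (iii) Flattening keeps $\alpha_1$ and cannot lower the cost, so
  $S\le W_0V+W_0(V-1)L$.

  We turn to the last claim. If no nonterminal labels two nodes then
  $\abs{C(u)}\le\aabs{(u)}\le\aabs{(w)}\le\aabs{G}$. Otherwise take
  $G'$ and restore $\alpha_i$ in each padded rule, these rules being
  unused. Every rule is now a prefix of the original one, unless a
  crossing short child was expanded in it. This happens at most once,
  since the crossing nodes form a path, and it adds at most $W_0L$.
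  Membership in $\mathcal{F}$ or $\mathcal{D}_k$ is preserved as in
  Theorem \ref{theoMain}. The argument for $v$ is symmetric.
\end{proof}

\subsection{Counterexamples}
\label{ssecCounter}

The first example shows that stability alone is not enough.

\begin{example}
  Take the Yang-Kieffer length, $D=4$, and the class of all grammars
  $(\alpha_1,0123)$, which is closed under croppings and flattening.
  For $u=01$ and $v=23$ we get $\abs{C(u)}=\abs{C(v)}=6$,
  $\abs{C(w)}=5$, $V=2$, $S=4$, and $L=0$. Thus (\ref{Main}) and
  (\ref{OneSide})--(\ref{Flat}) all fail.
\end{example}

The second shows that the threshold $n_0$ in Corollary \ref{corMain}
cannot be dropped, even if $c$ is nondecreasing.

\begin{example}
  Let $D=120$. Divide the alphabet into two strings $a,b$ of $20$
  letters each and $80$ single letters $s_1,...,s_{80}$. Put
  \begin{align*}
  u&=as_1\cdots as_{20}\;bs_{21}\cdots bs_{40},\\
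  v&=bs_{41}\cdots bs_{60}\;as_{61}\cdots as_{80}.
  \end{align*}
  Every repeat lies within $a$ or $b$, so $L=20$. Let $c(n)=2$ for
  $n\le D+2$ and, for $j\ge 1$,
  $$c(D+2+j)=800+\lceil\log j+2\log(1+\log j)\rceil.$$
  These lengths satisfy Kraft's inequality and (\ref{Growth}), so they
  define an encoder as in Theorem \ref{theoUni}. Let
  $\mathcal{J}=\mathcal{G}$ and count costs in units of $W_0=2$. Call
  an occurrence of $A_j$ in $\alpha_i$ \emph{far} if $j>i+1$. It costs
  at least $400$ units, while every other symbol costs one.

  Consider a grammar for $u$, $v$, or $w$ with no far occurrence. If
  some nonterminal labels two nodes, let $A_j$ be the first such one.
  All nodes with later labels lie below nodes labelled $A_j$, and
  $\dzi{A_j}$ is a substring of $a$ or of $b$. In any case, then, all
  copies of one of $a,b$ are written out letter by letter. Such a
  grammar costs at least $400$ units for $u$ or $v$, and at least
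  $800$ for $w$. Consequently, every grammar for $u$ or $v$ costs at
  least $400$ units.

  On the other hand, $w$ is generated by
  \begin{align*}
  A_1&\to A_2s_1\cdots A_2s_{20}\;A_3\;A_2s_{61}\cdots A_2s_{80},\\
  A_2&\to a,\quad A_3\to A_4s_{21}\cdots A_4s_{60},\quad A_4\to b.
  \end{align*}
  This grammar has $201$ symbols, one of them far, and $4$ delimiters.
  It costs $604$ units. Hence $\Gamma(w)$ has a far occurrence.

  To bound $V$ we count substrings, as in \cite{Charikar}. String $w$
  has $38+80+79=197$ distinct pairs of adjacent letters. Each pair
  arises at a junction of two adjacent symbols in a rule, and each
  junction determines one pair. So the rules of $\Gamma(w)$ have at
  least $197+V$ symbols, and $(197+V)+V+399\le 604$. Thus $V\le 4$ and
  $$I^C(u:v)\ge 2(800-604)=392>168\ge W_0V(1+L).$$
\end{example}

The last example shows that, for $\mathcal{P}$ and $\mathcal{I}$, the
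bound does not extend from the Yang-Kieffer length to all local
encoders.

\begin{example}
  Let $D=6$, $c(D+3)=200$, and $c(n)=1$ otherwise. Take $u=01012323$
  and $v=45454545$, so $L=4$. In a partially irreducible grammar for
  $u$, the secondary nonterminals expand to distinct repeats of length
  at least two, that is, to $01$ or $23$. Both are needed to avoid a
  repeated pair in $\alpha_1$. Hence $A_3$ occurs in $\alpha_1$ and
  $\abs{C(u)}\ge 200$. The irreducible grammar
  $$(A_4A_4A_5A_5A_2A_2,\;A_3A_3,\;45,\;01,\;23)$$
  for $w$ costs $19$, so $V\le 19$. For both classes,
  $I^C(u:v)\ge 181>95\ge W_0V(1+L)$.
\end{example}

\section{Conclusion}
\label{secConclusion}

The existence of universal codes obeying (\ref{Main}) follows from two
explicit constructions: a block grammar ranked by Markov weights, and
a splitting that leaves every rule at its index. Neither requires a
description of minimal grammars.

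Relative indexing can make it profitable to keep a nonterminal that is
used only once. This is why the bound of \cite{D07} can fail for
unrestricted grammars. For the encoders of Theorem \ref{theoUni},
however, it fails there on at most finitely many strings, so
asymptotic applications to these codes, such as those in \cite{D11},
are unaffected. We have not determined whether (\ref{Main}) holds for
long strings when the same encoders are combined with $\mathcal{P}$ or
$\mathcal{I}$.

\end{document}
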